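# Separating Prediction Mistakes from Noise in Observational Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Judges, doctors, and managers often make choices that no accurate forecast combined with a fixed standard can explain. Are their predictions mistaken, or do their standards fluctuate from case to case? I study this question for screening decisions with missing outcomes, leaving unrestricted both the decision maker's private information and the distribution of the fluctuations. Choices are consistent with accurate beliefs if and only if an explicit linear program of polynomial size is feasible. I then ask which biases can be established. With a binary outcome and signals of the same quality across groups, an order-preserving distortion of beliefs is always observationally equivalent to noise if and only if it is an underreaction. Underreaction, the only direction of bias that existing nonparametric bounds can report, is therefore not identified, whereas overreaction can be. Finally, I bound the gain from replacing the decision maker's predictions with an algorithm's when her payoffs are unobserved.

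## 1 Introduction

A judge ruling on pretrial release, a doctor ordering a test, and a manager screening applicants each compare a prediction with a standard. When their choices look wrong, either one may be responsible. The prediction may be systematically biased, or the standard may move with mood, workload, or costs that the data do not record. Can observational data tell these explanations apart? If so, which biases can be established?

Rambachan (2022) shows how to test for prediction mistakes when the standard is fixed among individuals with the same payoff-relevant characteristics. Accurate beliefs are then refuted exactly by *misrankings*: some group of released defendants fails to appear more often than the worst case for some group of detained defendants. He finds misrankings for at least 20% of the New York City judges he studies, and attributes them to beliefs that underreact to defendant characteristics.

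That analysis allows any private information, but no unobserved variation in payoffs. A judge with accurate beliefs who detains a safe defendant on a strict day and releases a risky one on a lenient day also produces misrankings. Such variation is widely documented (Kahneman, Sibony and Sunstein, 2021), and it is the error term of standard discrete choice models. Allowing for it is difficult because choices then reflect two unknown distributions, one of information and one of payoffs, while outcomes are seen after only one of the two choices.

This paper characterizes what the data reveal in that setting. It makes three main contributions.

First, I give the sharp test of accurate beliefs. Although the standard ranges over a continuum, it suffices to consider a short list of values that is known in advance. The test is therefore a finite linear program (Theorem 3.1). For a binary outcome I also obtain the identified set of noise distributions in closed form (Theorem 3.2). With two groups, the only restriction linking them is that exchanging their release rates, and releasing at random within each, must not reduce failures. The model lets the quality of information vary with the standard. If the two are required to be independent, the exact test is NP-hard (Theorem 3.3).

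Second, I determine which distortions of beliefs noise can imitate (Theorem 4.1). Suppose the outcome is binary and the decision maker's signals have the same quality in all groups. If she orders groups correctly but underreacts to the differences between them, then a noisy decision maker with accurate beliefs generates exactly the same joint distribution of characteristics, choices, and outcomes. This holds for every signal distribution, and no other order-preserving distortion has this property. Better instruments cannot break the equivalence, since it holds even when every outcome is observed. Variation in stakes of known size can.

Third, I bound the value of algorithmic predictions when payoffs are unobserved (Theorem 5.1). The bound is the value of an optimal transport problem, and it is exact when the outcome is binary and base rates are known.

The analysis builds on the obedience conditions of Caplin and Martin (2015) and Bergemann and Morris (2016), and on the convex hull approach to random utility of McFadden and Richter (1990) and Kitamura and Stoye (2018). In the latter papers there are finitely many rational choice patterns. Here each of a continuum of types has its own polytope of behavior, and the main step is to show that finitely many types suffice.

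Besides Rambachan (2022), the closest work is Gualdani and Sinha (2020), who combine payoff shocks with unrestricted information to bound the parameters of a parametric choice model. Doval et al. (2025) use support functions to characterize choice frequencies for a given utility function. Martin and Marx (2022) bound deterministic thresholds, and Gaebler and Goel (2025) allow stochastic ones under likelihood ratio assumptions. Lu (2016) identifies private information from rich variation in menus, which screening data lack. Canay, Mogstad and Mountjoy (2020) stress that outcome tests depend on restrictions on unobserved payoffs, and Bohren et al. (2020) that beliefs and tastes are confounded without exclusion restrictions.

The idea that noise can resemble attenuated beliefs is old (Erev, Wallsten and Budescu, 1994; see also Enke and Graeber, 2023), and Lu and Smits (2026) study how noise changes the composition of a selected group. To my knowledge, neither the sharp test nor the exact class of distortions that noise imitates was known.

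## 2 Expected utility maximization with noise

### 2.1 Setting and observable data

Each individual has characteristics $X$ and an outcome $Y^*$ in a finite set $\mathcal Y\subset[0,1]$ containing $0$ and $1$. The decision maker chooses $C\in\{0,1\}$. I use the language of pretrial release, so $C=1$ is release and $Y^*$ measures failure. The researcher knows the distribution $P$ of $(X,C,CY^*)$.

Everything is conditional on the characteristics that may directly affect payoffs, such as race or charge severity, so the results apply separately at each of their values. The remaining characteristics take $n$ values $x\in\mathcal X$, called cells, each with positive probability. Write
$$\pi(x)=P(C=1\mid X=x),\qquad m(x)=\mathbb E[CY^*\mid X=x].$$

### 2.2 Bounds on the missing data

The base rate $\mu(x)=\mathbb E[Y^*\mid X=x]$ is not observed. It can be bounded, for example by using the random assignment of judges.

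**Assumption 1.** The researcher specifies bounds satisfying $m(x)\le\underline\mu(x)\le\bar\mu(x)\le m(x)+1-\pi(x)$ for all $x$.

The outer inequalities say that the bounds are no wider than the worst-case bounds.

### 2.3 Behavioral model

The decision maker's loss is $CY^*+(1-C)T$. She observes the threshold $T\in[0,1]$ and private information $V$, and the researcher observes neither. Up to a term that does not involve $C$, this loss equals $(1-T)Y^*C+T(1-Y^*)(1-C)$. It is thus the linear utility of Rambachan (2022) for a scalar outcome, with random coefficients.

**Definition 1.** Choices are *consistent with accurate beliefs and noise distribution $F$* if there is a distribution $Q$ of $(X,T,V,C,Y^*)$ with $T\sim F$ satisfying, almost surely:

i. *Expected Utility Maximization:* $C=1$ only if $\mathbb E_Q[Y^*\mid X,T,V]\le T$, and $C=0$ only if $\mathbb E_Q[Y^*\mid X,T,V]\ge T$.

ii. *Information Set:* $C$ is independent of $Y^*$ given $(X,T,V)$.

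iii. *Data Consistency:* $(X,C,CY^*)$ has distribution $P$.

iv. *Exogenous Noise:* $T$ is independent of $X$, and $\underline\mu(X)\le\mathbb E_Q[Y^*\mid X,T]\le\bar\mu(X)$.

Choices are *consistent with accurate beliefs* if this holds for some $F$. Otherwise the decision maker makes *systematic prediction mistakes*.

Requiring $T$ to be constant gives the model of Rambachan (2022) with bounds on the mean. His Theorem 3.1 shows that this model holds if and only if
$$\frac{m(x)}{\pi(x)}\le\frac{\bar\mu(x')-m(x')}{1-\pi(x')}\quad\text{whenever }\pi(x)>0\text{ and }\pi(x')<1.\tag{1}$$
A violation of (1) is a misranking.

#### 2.3.1 Interpreting the noise

The threshold may reflect the decision maker's state on a given day. It may reflect a real cost missing from the data, such as the hardship detention would cause a family (the omitted payoffs of Kleinberg et al., 2018). It may also reflect which of several randomly assigned judges heard the case. Under this last reading, Definition 1 can be tested on pooled data without assuming that judges share preferences or information.

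Condition (iv) holds whenever the bounds on $\mu$ are valid and $T$ is independent of $(X,Y^*)$. If $\underline\mu=\bar\mu$, its second part is mean independence. Otherwise it is weaker, and asks only that the base rate at each threshold respect the bounds. A researcher who wants exact mean independence can apply the results with $\underline\mu=\bar\mu=\mu$ for each admissible $\mu$.

The distribution of $V$ may depend on $T$. A tired judge may be both stricter and less attentive, and a judge who chooses what to investigate will choose differently at different stakes.

## 3 Identifying systematic prediction mistakes under noise

### 3.1 Characterization results

Define the grid
$$\mathcal G=\mathcal Y\cup\{\underline\mu(x),\bar\mu(x):x\in\mathcal X\},$$
which has at most $2n+|\mathcal Y|$ points.

**Theorem 3.1.** *Choices are consistent with accurate beliefs if and only if they are consistent with accurate beliefs and a noise distribution supported on $\mathcal G$. This holds if and only if there are nonnegative numbers $f(t)$ and $q_x(t,c,y)$, for $t\in\mathcal G$, such that $\sum_tf(t)=1$ and*
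$$\begin{aligned}
&\sum_{c,y}q_x(t,c,y)=f(t),\qquad \underline\mu(x)f(t)\le\sum_{c,y}y\,q_x(t,c,y)\le\bar\mu(x)f(t) &&\text{for all }x,t,\\
&\sum_y(y-t)\,q_x(t,1,y)\le0\le\sum_y(y-t)\,q_x(t,0,y) &&\text{for all }x,t,\\
&\sum_tq_x(t,1,y)=P(C=1,Y^*=y\mid X=x) &&\text{for all }x,y.
\end{aligned}$$

The grid involves no approximation. The proof shows that any behavior at a threshold between two adjacent grid points can be reproduced by a lottery over those two points. The same lottery works in every cell, which keeps the threshold independent of $X$. The reason is that the largest probability with which information can overturn a default choice is convex in the threshold.

For a binary outcome, private information can be eliminated from the characterization. For $\theta\le1$ and $t\in[0,1]$, let
$$L_x(\theta,t)=\begin{cases}\theta+(t-\theta)_+\dfrac{1-\underline\mu(x)}{1-t}&\text{if }t<\underline\mu(x),\\[2mm]\max\{\theta,t\}&\text{if }\underline\mu(x)\le t\le\bar\mu(x),\\[1mm]\dfrac{\bar\mu(x)}{t}\max\{\theta,t\}&\text{if }t>\bar\mu(x).\end{cases}$$
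This is the largest loss that an accurate decision maker with threshold $t$ can impose, under any information, on an observer who prices detention at $\theta$. The factor $\bar\mu(x)/t$ is the maximal conviction rate in the example of Kamenica and Gentzkow (2011).

**Theorem 3.2.** *Suppose $\mathcal Y=\{0,1\}$.*

*(a) Choices are consistent with accurate beliefs and noise distribution $F$ if and only if*
$$m(x)+\theta\,(1-\pi(x))\le\int L_x(\theta,t)\,dF(t)\quad\text{for all }x\text{ and all }\theta\in(-\infty,1].\tag{2}$$

*(b) The decision maker makes systematic prediction mistakes if and only if there are weights $w(x)\ge0$ and prices $\theta(x)\le1$ such that*
$$\sum_xw(x)\big[m(x)+\theta(x)(1-\pi(x))\big]>\max_{t\in\mathcal G}\sum_xw(x)L_x(\theta(x),t).$$

Part (a) is the sharp identified set for $F$, and it is linear in $F$. It determines how much noise is needed to explain a given set of misrankings, and it can be combined with outside evidence on how noisy decision makers are.

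### 3.2 When are mistakes distinguishable from noise?

**Corollary 3.1.** *If choices are consistent with accurate beliefs, then for every cycle of cells $x_1,\dots,x_k,x_{k+1}=x_1$,*
$$\sum_{i=1}^km(x_i)\le\sum_{i=1}^k\pi(x_i)\,\bar\mu(x_{i+1}).\tag{3}$$
*With a binary outcome and two cells, choices are consistent with accurate beliefs if and only if $m(x)\le\pi(x)\bar\mu(x)$ in both cells and*
$$m(x_1)+m(x_2)\le\pi(x_1)\bar\mu(x_2)+\pi(x_2)\bar\mu(x_1).\tag{4}$$

The right side of (4) bounds the failures from exchanging the two release rates and releasing at random within each cell. A violation means that this blind rule beats the decision maker. Unlike a misranking, it requires her to release the riskier group more often, unless she already does worse than chance within a cell. Such a reversal is necessary for any number of cells.

For a binary outcome and $0<\bar\mu(x)<1$, let
$$\rho_1(x)=\frac{m(x)}{\bar\mu(x)},\qquad\rho_0(x)=\frac{\pi(x)-m(x)}{1-\bar\mu(x)}.$$
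These are the release rates given $Y^*=1$ and $Y^*=0$ when the base rate is at its upper bound.

**Corollary 3.2.** *Suppose $\mathcal Y=\{0,1\}$, and that $0<\bar\mu(x)<1$ and $m(x)\le\pi(x)\bar\mu(x)$ for all $x$.*

*(a) If $\bar\mu(x)<\bar\mu(x')$ implies $\pi(x)\ge\pi(x')$, then choices are consistent with accurate beliefs, with $T$ independent of $(X,Y^*)$.*

*(b) If $\bar\mu(x)<\bar\mu(x')$ implies $\rho_y(x)\ge\rho_y(x')$ for both $y$, then choices are consistent with accurate beliefs, with $T$ independent of $(X,V,Y^*)$.*

**Example (Pretrial Release).** Two hypothetical judges face two equally large cells with known base rates.

| Judge | Base rate | Release rate | Failure rate, released | Failure rate, detained |
|---|---|---|---|---|
| A | 0.10 | 0.8 | 0.075 | 0.20 |
| A | 0.40 | 0.5 | 0.30 | 0.50 |
| B | 0.10 | 0.5 | 0.06 | 0.14 |
| B | 0.40 | 0.8 | 0.35 | 0.60 |

Both judges misrank, since $0.30>0.20$ and $0.35>0.14$. For judge A, (4) reads $0.21\le0.37$, so noise can explain her choices. For judge B the two sides are $0.31$ and $0.28$, so no noise distribution and no private information can. ▲

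Rambachan (2022) forms cells from deciles of predicted risk. Suppose a judge does no worse than chance within deciles, and her release rates fall as the risk bound rises. Corollary 3.2 shows that her misrankings across deciles are compatible with accurate beliefs, however large they are. I have not analyzed the New York City data, so I do not claim that this describes those judges. The corollary does imply that a test robust to noise needs cells in which risk and release rates disagree, such as cells formed from both predicted risk and predicted release.

### 3.3 Fully independent noise

One might prefer to assume that the threshold is also independent of private information. The conditions above remain necessary under this assumption, but the sharp test is no longer tractable.

**Theorem 3.3.** *It is NP-hard to decide whether rational-valued data satisfy Definition 1 with $T$ independent of $(X,V,Y^*)$. This holds even if $\mathcal Y=\{0,1\}$ and $\underline\mu=\bar\mu$.*

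Under full independence, a single increasing curve must map posterior risk to detention probability in all cells. The proof shows that fitting this curve includes the problem of visiting points on a line within given time windows.

## 4 Characterizing systematic prediction mistakes under noise

I next ask in what ways beliefs can be shown to be biased. In this section the outcome is binary and $\underline\mu=\bar\mu=\mu\in(0,1)$. The researcher therefore knows the full distribution of $(X,C,Y^*)$, which is the most favorable case for identification. Let
$$\ell(x)=\log\frac{\mu(x)}{1-\mu(x)},\qquad J(x)=\rho_0(x)-\rho_1(x).$$
The quantity $J(x)$ measures how strongly the decision maker selects on the outcome within a cell.

### 4.1 Underreaction and overreaction

As in Rambachan (2022), the decision maker may start from wrong prior log odds $b(x)$ and update correctly on her private information. Let $\Lambda\in[-\infty,\infty]$ be the log likelihood ratio of $V$ for $Y^*=1$ against $Y^*=0$, given $(X,T)$.

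**Definition 2.** Choices are *consistent with beliefs* $b:\mathcal X\to\mathbb R$ if Definition 1 holds when the posterior in (i) is replaced by the probability with log odds $b(X)+\Lambda$. The rationalization is *stable* if $0<T<1$ and the distribution of $V$ given $(X,T,Y^*)$ does not depend on $X$. Let $\mathcal H$ be the set of beliefs that have a stable rationalization.

Accurate beliefs are $b=\ell$. Here condition (iv) says that $T$ is independent of $(X,Y^*)$. Without stability, the data cannot reject beliefs of any magnitude, provided they are ordered like the release rates.

**Proposition 4.1.** *If $J(x)\ge0$ for all $x$, then choices are consistent with every $b$ such that $b(x)<b(x')$ implies $\pi(x)\ge\pi(x')$.*

Stability says that signals have the same quality in every cell. It is enough to restore some identification, in one direction only. Say that $b$ *underreacts relative to* $b'$ if $b=\varphi\circ b'$ for a strictly increasing $\varphi:\mathbb R\to\mathbb R$ satisfying
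$$\varphi(u')-\varphi(u)\le u'-u\quad\text{for all }u<u'.\tag{5}$$

**Theorem 4.1.**

*(a) If $b\in\mathcal H$ and $b$ underreacts relative to $b'$, then $b'\in\mathcal H$.*

*(b) If $b\in\mathcal H$ and $b(x_1)<b(x_2)<b(x_3)$, then*
$$J(x_2)-J(x_1)-J(x_3)\le\tanh\frac{b(x_3)-b(x_1)}4.\tag{6}$$

*(c) Let $\varphi$ be strictly increasing. Every data set with $\varphi\circ\ell\in\mathcal H$ also has $\ell\in\mathcal H$ if and only if $\varphi$ satisfies (5). If (5) fails, the data set that rejects $\ell$ can be generated with a constant threshold.*

In particular, consider the specification $b=a+\gamma\ell$ with $\gamma>0$ (Grether, 1980). Whenever a value of $\gamma$ fits the data, every larger value fits as well. The data can establish $\gamma>1$ through (6), but they can never establish $\gamma<1$.

The intuition for (a) is that a decision maker who underweights base rates lets her signals overturn them too easily. An accurate decision maker would do the same if her signals were stronger. Stronger signals would also make her choices too accurate. But suppose she sometimes has no signal and an unusual threshold. The proof shows that these two states can always be mixed to match the data exactly in all cells at once.

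**Example (Gaussian Signals).** Let $V\mid Y^*=y\sim N(dy,1)$ with $d>0$. Let $b=\gamma\ell$ with $0<\gamma<1$, and let the threshold have constant log odds $\gamma z$. Then
$$\rho_y(x)=\Phi\big(\gamma(z-\ell(x))/d-d(y-\tfrac12)\big),$$
where $\Phi$ is the normal distribution function. The same $\rho_y$ arises from accurate beliefs, signal strength $d/\sqrt\gamma$, and a fully independent threshold whose log odds are $N\big(z,\,d^2(1-\gamma)/\gamma^2\big)$. ▲

Theorem 4.1 reverses the picture given by existing bounds. Theorem 4.4 of Rambachan (2022) places each cell's effective threshold between its failure rates among the released and the detained. That interval contains $\mu(x)$ whenever it is nonempty, so his bounds always admit beliefs that ignore $x$ entirely. Comparing a riskier cell with a safer one, they can report underreaction but never overreaction. Underreaction that preserves order is exactly what noise can always imitate.

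### 4.2 Identifying beliefs from variation in stakes

The equivalence in Theorem 4.1 holds judge by judge and for the full distribution of $(X,C,Y^*)$. Random assignment of judges therefore cannot break it. What is missing is a unit in which to measure beliefs. A shift in stakes of known size supplies one, much like a special regressor (Lewbel, 2000).

**Proposition 4.2.** *Suppose an observed variable $Z$, independent of $(X,T,V,Y^*)$ and with a positive density on $\mathbb R$, is added to the log odds of the threshold. Suppose also that $0<T<1$, that $\mathbb E[T/(1-T)]<\infty$, and that $\Lambda>-\infty$ almost surely. Then, with or without stability,*
$$\int e^{-z}P(C=1\mid Y^*=1,X=x,Z=z)\,dz=e^{-b(x)}\,\mathbb E\Big[\frac T{1-T}\Big].$$
*Hence every difference $b(x)-b(x')$ is point identified.*

## 5 The welfare effects of algorithmic predictions

If $T$ reflects real costs, automating a decision discards information about payoffs. An alternative is to let the algorithm supply the prediction and the decision maker supply the payoffs, as in Agrawal, Gans and Goldfarb (2019). Consider the rule $C^A=1\{\bar\mu(X)\le T\}$. Its gain over the status quo is
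$$G=\mathbb E[CY^*+(1-C)T]-\mathbb E[C^AY^*+(1-C^A)T].$$
This gain can be bounded with no assumption on how the observed choices were made.

**Theorem 5.1.** *Let $X'$ have the same distribution as $X$. The minima below are over all couplings with $X'$.*

*(a) For every $Q$ satisfying conditions (iii) and (iv),*
$$G\ge\mathbb E[m(X)]-\min\mathbb E[\pi(X)\bar\mu(X')].$$

*(b) If $\mathcal Y=\{0,1\}$ and $\underline\mu=\bar\mu=\mu\in(0,1)$, the smallest value of $G$ over all such $Q$ is exactly*
$$\mathbb E[m(X)]-\min\mathbb E[\rho_{Y^*}(X)\mu(X')].$$

Both minima are found by sorting, pairing the highest release rates with the lowest risks. The theorem also applies to any subpopulation sampled on the basis of $X$. A violation of (3) therefore identifies cases on which algorithmic predictions raise the decision maker's own payoff, whatever the distribution of her unobserved costs. For judge B, the guaranteed gain is exactly $0.015$, the equivalent of 1.5 failures per hundred defendants.

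## 6 Conclusion

Systematic prediction mistakes remain testable when both private information and payoffs are unobserved, and the sharp test is a linear program. The evidence that counts is different, however. With a binary outcome, and a decision maker who does no worse than chance within groups, rejection requires that she treat a riskier group more leniently than a safer one. Order-preserving underreaction cannot be distinguished from noise, even when signals are known to have the same quality in every group.

These results concern identification with two choices, and those on the direction of bias concern binary outcomes. Richer outcomes may limit the noise enough to reveal underreaction. That question, and inference with estimated bounds, remain open.

## References

Agrawal, Ajay, Joshua Gans, and Avi Goldfarb. 2019. "Exploring the Impact of Artificial Intelligence: Prediction versus Judgment." *Information Economics and Policy*, 47.

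Bergemann, Dirk, and Stephen Morris. 2016. "Bayes Correlated Equilibrium and the Comparison of Information Structures in Games." *Theoretical Economics*, 11.

Bohren, J. Aislinn, Kareem Haggag, Alex Imas, and Devin Pope. 2020. "Inaccurate Statistical Discrimination: An Identification Problem." NBER Working Paper 25935.

Canay, Ivan, Magne Mogstad, and Jack Mountjoy. 2020. "On the Use of Outcome Tests for Detecting Bias in Decision Making." NBER Working Paper 27802.

Caplin, Andrew, and Daniel Martin. 2015. "A Testable Theory of Imperfect Perception." *Economic Journal*, 125.

Doval, Laura, Ran Eilat, Tianhao Liu, and Yangfan Zhou. 2025. "Revealed Information." arXiv:2411.13293.

Enke, Benjamin, and Thomas Graeber. 2023. "Cognitive Uncertainty." *Quarterly Journal of Economics*, 138(4).

Erev, Ido, Thomas Wallsten, and David Budescu. 1994. "Simultaneous Over- and Underconfidence: The Role of Error in Judgment Processes." *Psychological Review*, 101(3).

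Gaebler, Johann, and Sharad Goel. 2025. "A Simple, Statistically Robust Test of Discrimination." *Proceedings of the National Academy of Sciences*, 122.

Grether, David. 1980. "Bayes Rule as a Descriptive Model: The Representativeness Heuristic." *Quarterly Journal of Economics*, 95(3).

Gualdani, Cristina, and Shruti Sinha. 2020. "Identification and Inference in Discrete Choice Models with Imperfect Information." arXiv:1911.04529.

Kahneman, Daniel, Olivier Sibony, and Cass Sunstein. 2021. *Noise: A Flaw in Human Judgment.* Little, Brown Spark.

Kamenica, Emir, and Matthew Gentzkow. 2011. "Bayesian Persuasion." *American Economic Review*, 101(6).

Kitamura, Yuichi, and Jörg Stoye. 2018. "Nonparametric Analysis of Random Utility Models." *Econometrica*, 86(6).

Kleinberg, Jon, Himabindu Lakkaraju, Jure Leskovec, Jens Ludwig, and Sendhil Mullainathan. 2018. "Human Decisions and Machine Predictions." *Quarterly Journal of Economics*, 133(1).

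Lewbel, Arthur. 2000. "Semiparametric Qualitative Response Model Estimation with Unknown Heteroscedasticity or Instrumental Variables." *Journal of Econometrics*, 97(1).

Lu, Jay. 2016. "Random Choice and Private Information." *Econometrica*, 84(6).

Lu, Ye, and Joeri Smits. 2026. "Decision Noise in Threshold Selection." arXiv:2610.11089.

Martin, Daniel, and Philip Marx. 2022. "A Robust Test of Prejudice for Discrimination Experiments." *Management Science*, 68(6).

McFadden, Daniel, and Marcel Richter. 1990. "Stochastic Rationality and Revealed Stochastic Preference." In *Preferences, Uncertainty, and Optimality*. Westview Press.

Molchanov, Ilya, and Francesca Molinari. 2018. *Random Sets in Econometrics.* Cambridge University Press.

Rambachan, Ashesh. 2022. "Identifying Prediction Mistakes in Observational Data." Version of October 3, whose numbering is used here. Published in *Quarterly Journal of Economics*, 139(3), 2024.

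Shi, Xiaoxia, Matthew Shum, and Wei Song. 2018. "Estimating Semi-Parametric Panel Multinomial Choice Models Using Cyclic Monotonicity." *Econometrica*, 86(2).

Tsitsiklis, John. 1992. "Special Cases of Traveling Salesman and Repairman Problems with Time Windows." *Networks*, 22(3).

## A Omitted proofs

### A.1 Preliminaries

Call a distribution $q$ on $\{0,1\}\times\mathcal Y$ *obedient at $t$* if
$$\sum_y(y-t)q(1,y)\le0\le\sum_y(y-t)q(0,y).$$
Let $K_x(t)$ be the polytope of such $q$ whose mean outcome lies in $[\underline\mu(x),\bar\mu(x)]$.

**Lemma A.1.** *Choices are consistent with accurate beliefs and $F$ if and only if, for each $x$, there is a measurable selection $q_x^t\in K_x(t)$ with $\int q_x^t(1,y)\,dF(t)=P(C=1,Y^*=y\mid X=x)$ for all $y$.*

*Proof.* Given $Q$, let $q_x^t$ be the distribution of $(C,Y^*)$ given $X=x$ and $T=t$. By (ii) and then (i),
$$\mathbb E[(Y^*-T)C\mid X,T,V]=\mathbb E[Y^*-T\mid X,T,V]\,\mathbb E[C\mid X,T,V]\le0.$$
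Likewise $\mathbb E[(Y^*-T)(1-C)\mid X,T,V]\ge0$. Averaging over $V$ gives obedience for $F$-almost every $t$, and (iii) and (iv) give the rest.

Conversely, draw $T\sim F$ independently of $X$, draw $(C,Y^*)$ from $q_X^T$, and set $V=C$. □

A subset of $[0,1]^2$ is a *chain* if any two of its points are ordered coordinatewise. For a distribution function $F$ on $[0,1]$, the set $\Gamma_F=\{(p,g):F(p-)\le g\le F(p)\}$ is a chain.

**Lemma A.2.** *Every finite chain lies in some $\Gamma_F$. If $U$ is uniform on $(0,1)$, $T=F^{-1}(U)$, and $(p,g)\in\Gamma_F$, then $U\le g$ implies $T\le p$, and $U>g$ implies $T\ge p$.*

*Proof.* For $t<1$, let $F(t)$ be the largest $g$ among points of the chain with $p\le t$, or $0$ if there is none. Set $F(1)=1$. The second claim follows from the definition of the quantile function. □

### A.2 Section 3: identifying systematic prediction mistakes under noise

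#### A.2.1 Proof of Theorem 3.1

I first establish a rounding lemma.

**Lemma A.3.** *Let $t_1<t_2$ be adjacent points of $\mathcal G$, and let $t=\lambda t_1+(1-\lambda)t_2$ with $0<\lambda<1$. Then, for every $x$,*
$$K_x(t)\subseteq\lambda K_x(t_1)+(1-\lambda)K_x(t_2).$$

*Proof.* The right side is convex and contains $K_x(t_1)\cap K_x(t_2)$. It suffices to show that it contains each extreme point $q$ of $K_x(t)$.

An obedient distribution is a mixture of an obedient distribution that always releases and one that always detains. Each of these two sets is a simplex cut by a half-space. So the vertices of the obedient polytope are *blocks* of two kinds:

- A *strict block* is a point mass at $(1,y)$ with $y\le t_1$, or at $(0,y)$ with $y\ge t_2$. It is obedient at every threshold in $[t_1,t_2]$.
- An *indifferent block* uses a single choice and two outcomes, one at most $t_1$ and one at least $t_2$, and has mean $t$.

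Given an indifferent block and $s\in[t_1,t_2]$, let $k(s)$ be the distribution on the same two points with mean $s$. It is affine in $s$ and obedient at $s$.

The polytope $K_x(t)$ is the obedient polytope cut by two parallel half-spaces. Hence $q$ is either a single block, or a mixture of two blocks whose mean $\nu\in\{\underline\mu(x),\bar\mu(x)\}$ lies strictly between their means. In the second case at most one block is indifferent.

*Only strict blocks.* Then $q\in K_x(t_1)\cap K_x(t_2)$.

*A single indifferent block.* Then $t\in[\underline\mu(x),\bar\mu(x)]$. Since the bounds are grid points, $t_1$ and $t_2$ also lie in this interval. Thus $k(t_i)\in K_x(t_i)$, and $q=\lambda k(t_1)+(1-\lambda)k(t_2)$.

*An indifferent block and a strict block $e$ with outcome $y$.* By the symmetry $(c,y,t)\mapsto(1-c,1-y,1-t)$, assume that $e$ releases. Then $y<\nu<t$, and $\nu\le t_1$ because $\nu\in\mathcal G$. If the indifferent block also releases, then $q$ always releases and has mean $\nu\le t_1$, so $q\in K_x(t_1)\cap K_x(t_2)$.

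Suppose instead that the indifferent block detains. For $s\in[t_1,t_2]$ define
$$\omega(s)=\frac{\nu-y}{s-y}\in(0,1],\qquad q(s)=e+\omega(s)\,(k(s)-e).$$
Then $q(s)$ has mean $\nu$, $q(s)\in K_x(s)$, and $q(t)=q$. Also $q(t_2)\in K_x(t_1)$, because its released outcome is $y\le t_1$ and its detained mean is $t_2\ge t_1$.

Write $k(s)-e=A+(s-y)B$ for fixed vectors $A$ and $B$. Then $q(s)=e+(\nu-y)B+\omega(s)A$ is affine in $\omega(s)$. Since $\omega$ is strictly decreasing and convex, $\omega(t)=\lambda'\omega(t_1)+(1-\lambda')\omega(t_2)$ for some $\lambda'\in[0,\lambda]$. Therefore
$$q=\lambda'q(t_1)+(1-\lambda')q(t_2)=\lambda\Big[\tfrac{\lambda'}\lambda q(t_1)+\big(1-\tfrac{\lambda'}\lambda\big)q(t_2)\Big]+(1-\lambda)q(t_2),$$
and the bracketed term lies in $K_x(t_1)$. □

Now let $K(t)=\prod_xK_x(t)$. The weight $\lambda$ in Lemma A.3 does not depend on $x$, and $0,1\in\mathcal G$. So for every $t\in[0,1]$, the set $K(t)$ lies in the polytope $\operatorname{conv}\bigcup_{s\in\mathcal G}K(s)$.

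If choices are consistent with accurate beliefs, the vector $\big(\int q_x^t\,dF\big)_x$ from Lemma A.1 lies in this polytope. It therefore equals $\sum_{s\in\mathcal G}f(s)(\tilde q_x^s)_x$ for a probability vector $f$ and some $\tilde q_x^s\in K_x(s)$. By Lemma A.1, choices are consistent with noise distribution $f$. The converse is immediate. The linear system is Lemma A.1 written in the variables $q_x(s,c,y)=f(s)\tilde q_x^s(c,y)$. □

#### A.2.2 Proof of Theorem 3.2

(a) Fix $x$ and omit it. For $q\in K_x(t)$, let $d$ be the probability of detention and let $a=q(1,1)$. A pair $(d,a)$ with $0\le d\le1$ and $a\ge0$ arises in this way if and only if $a\le t(1-d)$ and some $q(0,1)\in[td,d]$ satisfies $\underline\mu\le a+q(0,1)\le\bar\mu$. These pairs form the polygon
$$H(t)=\{(d,a):0\le d\le1,\ a\ge0,\ a+d\ge\underline\mu,\ a+td\le\min\{t,\bar\mu\}\}.$$
A measurable selection from $H(t)$ lifts to one from $K_x(t)$ by setting $q(0,1)=\max\{td,\underline\mu-a\}$.

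The polygon is the convex hull of the following points:

- if $t<\underline\mu$: $(\underline\mu,0)$, $(1,0)$, and $\big(\frac{\underline\mu-t}{1-t},\frac{t(1-\underline\mu)}{1-t}\big)$;
- if $\underline\mu\le t\le\bar\mu$: $(\underline\mu,0)$, $(1,0)$, $(0,t)$, and $(0,\underline\mu)$;
- if $t>\bar\mu$: $(\underline\mu,0)$, $(\bar\mu/t,0)$, $(0,\bar\mu)$, and $(0,\underline\mu)$.

Let $\sigma_t$ be its support function. Evaluating at these points gives $\sigma_t(\theta,1)=L_x(\theta,t)$ for $\theta\le1$.

By Lemma A.1, consistency means that $D=(1-\pi,m)$ lies in the Aumann integral $\int H(t)\,dF$. This set is compact and convex, with support function $\int\sigma_t\,dF$ (Molchanov and Molinari, 2018, Chapter 3). So consistency is equivalent to
$$u\cdot D\le\int\sigma_t(u)\,dF(t)\quad\text{for all }u\in\mathbb R^2.\tag{7}$$
This implies (2).

Conversely, (2) and continuity give (7) on the cone spanned by $(1,1)$ and $(-1,0)$. Inequality (7) holds at $(0,-1)$ because $m\ge0$. It holds at $(-1,-1)$ because $m+1-\pi\ge\underline\mu$. The remaining directions form three cones. On each, a single point of $H(t)$ is a maximizer for both generators:

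- for $(1,1)$ and $(0,-1)$, the point with $a=0$ and the largest $d$;
- for $(0,-1)$ and $(-1,-1)$, the point $(\underline\mu,0)$;
- for $(-1,-1)$ and $(-1,0)$, the point with $a+d=\underline\mu$ and the smallest $d$.

Thus every $\sigma_t$ is linear on each cone, and (7) extends from the generators.

(b) If choices are consistent, Theorem 3.1 provides an $F$ on $\mathcal G$ satisfying (2). Taking a weighted sum of (2) rules out the stated inequality.

If choices are not consistent, no $F$ in the compact simplex over $\mathcal G$ satisfies (2), so finitely many of these inequalities are already infeasible. By the minimax theorem, some nonnegative combination of them fails at every point mass on $\mathcal G$. In each cell, let $w(x)$ be the total weight and $\theta(x)$ the weighted mean price. This leaves the left side unchanged. It weakly lowers the right side, because $L_x$ is convex in $\theta$. □

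#### A.2.3 Proof of Corollary 3.1

Necessity is a cyclic monotonicity argument of the kind used by Shi, Shum and Song (2018). Let $\Psi(\theta)=\mathbb E\min\{T,\theta\}$. Since $(1-C)T+C\theta\ge\min\{T,\theta\}$ and $T$ is independent of $X$,
$$\mathbb E[(1-C)T\mid X=x]\ge\Psi(\theta)-\theta\pi(x)\quad\text{for all }\theta.\tag{8}$$
By obedience, the expected loss given $(X,T)$ is at most $\min\{T,\bar\mu(X)\}$. Hence $m(x)+\mathbb E[(1-C)T\mid X=x]\le\Psi(\bar\mu(x))$. Together with (8), this gives
$$m(x)-\theta\pi(x)\le\Psi(\bar\mu(x))-\Psi(\theta).$$
Take $x=x_i$ and $\theta=\bar\mu(x_{i+1})$, and sum over $i$ to obtain (3). The cases $k=1$ and $k=2$ are the two-cell conditions.

For sufficiency, use subscripts for the two cells and put $\mu_i=\bar\mu(x_i)$, with $\mu_1\le\mu_2$. It is enough to rationalize the data with both bounds set to $\mu_i$. Let $\kappa_i=\pi_i\mu_i-m_i\ge0$. If $\mu_1=\mu_2$, then $(1-\pi_i,m_i)\in H(\mu_1)$ in both cells, so a constant threshold works.

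Otherwise let $\Delta=\mu_2-\mu_1$. Inequality (4) says $(\pi_2-\pi_1)\Delta\le\kappa_1+\kappa_2$, so some $s\in[0,1]$ satisfies
$$\pi_2-\kappa_2/\Delta\le s\le\pi_1+\kappa_1/\Delta.$$
Let $F$ put mass $1-s$ on $\mu_1$ and mass $s$ on $\mu_2$. I verify (2). Both sides are affine in $\theta$ on $[\mu_1,\mu_2]$, so the interior of that interval needs no check.

*Cell 1.* For $\theta\le\mu_1$ the right side is $\mu_1$, and (2) follows from $\kappa_1\ge0$. At $\theta=\mu_2$, (2) reads $(s-\pi_1)\Delta\le\kappa_1$, which holds. For $\theta\ge\mu_2$ the right side is proportional to $\theta$, so (2) persists because $m_1\ge0$.

*Cell 2.* For $\theta\ge\mu_2$ the right side is $\theta$, and (2) follows from $\kappa_2\ge0$. At $\theta=\mu_1$, (2) reads $(\pi_2-s)\Delta\le\kappa_2$, which holds. For $\theta\le\mu_1$, the left side minus the right side is affine in $\theta$. Its affine extension to $\theta=1$ equals $m_2+1-\pi_2-\mu_2\ge0$. Since it is nonpositive at $\mu_1<1$, it is nonpositive for all $\theta\le\mu_1$. □

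#### A.2.4 Proof of Corollary 3.2

Let $Y^*$ have mean $\bar\mu(x)$ in cell $x$. The hypotheses and Assumption 1 give $0\le\rho_1\le\pi\le\rho_0\le1$.

(a) The points $(\bar\mu(x),1-\pi(x))$ form a chain. Take $F$, $U$ and $T$ from Lemma A.2, with $U$ independent of $(X,Y^*)$, and let the decision maker observe $U$. At her prior it is optimal to release exactly when $U>1-\pi(x)$. Give her one further signal:

- If $U>1-\pi(x)$ and $Y^*=1$, the outcome is revealed with probability $1-\rho_1(x)/\pi(x)$, and she then detains.
- If $U\le1-\pi(x)$ and $Y^*=0$, the outcome is revealed with probability $1-(1-\rho_0(x))/(1-\pi(x))$, and she then releases.

The absence of a revelation moves her belief in favor of her default choice, which she keeps. Her release rates given the outcome are $\rho_1(x)$ and $\rho_0(x)$, as required.

(b) Reveal $Y^*$ with probability $\rho_0(x)-\rho_1(x)$, whatever its value, and reveal nothing otherwise. After a revelation, she releases exactly when $Y^*=0$. In cells where revelation is not certain, put
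$$g(x)=\frac{1-\rho_0(x)}{1-\rho_0(x)+\rho_1(x)}.$$
By hypothesis, the points $(\bar\mu(x),g(x))$ form a chain. Take $F$ from Lemma A.2 and draw $T\sim F$ independently of everything else. Without a revelation her posterior is $\bar\mu(x)$, so with suitable tie-breaking she detains with probability $g(x)$. This reproduces $\rho_0$ and $\rho_1$. □

#### A.2.5 Proof of Theorem 3.3

Tsitsiklis (1992) shows that the traveling salesman problem on a line, with time windows and zero processing times, is strongly NP-complete. Treating the starting point as a job, this gives the following statement. Given integers $r_i$ and $e_i\le d_i$ for $i=1,\dots,n$, written in unary, it is NP-hard to decide whether there are times $s_i\in[e_i,d_i]$ with
$$|r_i-r_j|\le|s_i-s_j|\quad\text{for all }i,j.$$

Let $N=3^{2n+1}$ and $\delta=\log_N3=1/(2n+1)$. List the values of $(C,Y^*)$ in the order $(1,0),(1,1),(0,0),(0,1)$. Give cell $i$ the distribution $M_i$ proportional to
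$$\big(N^{-e_i},\,N^{r_i},\,N^{-r_i},\,N^{d_i}\big),$$
and set both bounds equal to its base rate. These data have polynomial size. Define
$$R(p,g)=\big((1-p)(1-g),\ p(1-g),\ (1-p)g,\ pg\big).$$

Under full independence, let $p=Q(Y^*=1\mid X,V)$ and $g=Q(C=0\mid X,V)$. Then $(p,g)\in\Gamma_F$, and $C$ is independent of $Y^*$ given $(X,V)$. So each $M_i$ is a mixture of the vectors $R(p,g)$ over $\Gamma_F$. Conversely, any such mixtures give a rationalization, with $V=(p,g)$ and suitable tie-breaking.

*A schedule gives a rationalization.* Let $p_i$ and $g_i$ have odds $N^{s_i+r_i}$ and $N^{s_i-r_i}$. The schedule constraints say that the points $(p_i,g_i)$ form a chain, to which we add $(0,0)$ and $(1,1)$. The vector $R(p_i,g_i)$ is proportional to $(N^{-s_i},N^{r_i},N^{-r_i},N^{s_i})$. Since $e_i\le s_i\le d_i$, the vector $M_i$ is a mixture of $R(p_i,g_i)$, $R(0,0)$ and $R(1,1)$. Lemma A.2 supplies $F$.

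*A rationalization gives a schedule.* Describe a point of $\Gamma_F$ by the base-$N$ log odds $(A,B)\in[-\infty,\infty]^2$ of $(p,g)$. Define
$$h(s)=\inf_{\Gamma_F}\max\{A-s,\ s-B\},$$
so that $h(s)\le h(s')+|s-s'|$ for all $s,s'$.

Fix $i$. Under the mixture for cell $i$, each of the four coordinate ratios of $R(p,g)$ to $M_i$ has mean one. So at some point of $\Gamma_F$ the third ratio is at least one third of the sum of the others. That ratio is then positive, and comparing it with each of the others gives
$$A-B\le2r_i+\delta,\qquad A\le d_i+r_i+\delta,\qquad B\ge e_i-r_i-\delta.$$
The interval $[A-r_i-\delta,\ B+r_i+\delta]$ is therefore nonempty and meets $[e_i,d_i]$. At a common point $s$ we have $h(s)\le r_i+\delta$.

The same argument for the second ratio gives a point $(A',B')$ of $\Gamma_F$ and some $s'\in[e_i,d_i]$ with
$$A'\ge s'+r_i-\delta,\qquad B'\le s'-r_i+\delta.$$
Every point of the chain has $A\ge A'$ or $B\le B'$, so $h(s')\ge r_i-\delta$.

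It follows that $h$ is finite and 1-Lipschitz. By continuity, some $\tilde s_i\in[e_i,d_i]$ has $|h(\tilde s_i)-r_i|\le\delta$. Relabel the cells so that the $\tilde s_i$ are nondecreasing. For $i\le j$,
$$e_i+\sum_{k=i}^{j-1}|r_{k+1}-r_k|\le\tilde s_j+2n\delta<d_j+1.$$
The left side is an integer, so it is at most $d_j$. Let $s_j$ be its maximum over $i\le j$. Then $s_j\in[e_j,d_j]$ and $s_{j+1}-s_j\ge|r_{j+1}-r_j|$, which gives a schedule. □

### A.3 Section 4: characterizing systematic prediction mistakes under noise

#### A.3.1 Proof of Proposition 4.1

Repeat the proof of Corollary 3.2(a) with the chain of points $\big(e^{b(x)}/(1+e^{b(x)}),\,1-\pi(x)\big)$. The default choice is then optimal at the perceived prior, and the remaining steps do not depend on the prior. □

#### A.3.2 Proof of Theorem 4.1

A *plan* is a vector $v\in\{0,1\}^{\mathcal X}$ that specifies a choice in each cell. Say that $v$ *switches at* $w\in[-\infty,\infty]$ under $b$ if $v_x=1$ implies $b(x)\le w$, and $v_x=0$ implies $b(x)\ge w$. If the threshold has log odds $z$, a plan is optimal after a signal with log likelihood ratio $\lambda$ exactly when it switches at $z-\lambda$.

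A *simple type* under $b$ has a constant $z\in\mathbb R$ and is of one of two kinds:

- An *uninformed type* follows one plan, which switches at $z$.
- A *two-signal type* sees a bad signal with log likelihood ratio $\lambda>0$ or a good signal with log likelihood ratio $\lambda'<0$, either of which may be infinite. It follows plans $v$ and $v'$ that switch at $w=z-\lambda$ and $w'=z-\lambda'$, respectively.

**Lemma A.4.** *$b\in\mathcal H$ if and only if $(\rho_0,\rho_1)$ lies in the convex hull of the release rates of simple types under $b$.*

*Proof.* Given a finite mixture, draw the type independently of $(X,Y^*)$ and let $V$ consist of the type and its signal. This is a stable rationalization.

Conversely, take a stable rationalization. Given $(T,V)$, draw a plan whose coordinate $x$ equals one with probability $Q(C=1\mid X=x,T,V)$. This is well defined because the distributions of $(T,V)$ in different cells have the same null sets. By stability, the distribution $p_y^t$ of the plan given $T=t$ and $Y^*=y$ does not depend on $X$. Also
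$$\rho_y(x)=\int\sum_vv_x\,p_y^t(v)\,dF(t).$$

Fix $t$, with log odds $z$. Integrating the optimality condition over the signals that lead to $v$ gives $e^{b(x)}p_1^t(v)\le e^zp_0^t(v)$ if $v_x=1$, and the reverse inequality if $v_x=0$. So every plan that occurs switches at $z-\log(p_1^t(v)/p_0^t(v))$.

Now view the plan as a signal about $Y^*$ under a uniform prior. Its posteriors have mean $1/2$, so its distribution is a finite mixture of one-point and two-point distributions with mean posterior $1/2$. Equivalently, $(p_0^t,p_1^t)$ is a mixture of experiments with one or two signals, in which each plan keeps its likelihood ratio. These are simple types.

Thus the release rates given $T=t$ lie in the convex hull. So does their mean, because a convex subset of Euclidean space contains the mean of any bounded random vector taking values in it. □

(a) Suppose $b$ underreacts relative to $b'$. Define $\psi$ by linear interpolation of the points $(b(x),b'(x))$, with slope one outside their range and $\psi(\pm\infty)=\pm\infty$. By (5), all slopes of $\psi$ are at least one.

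A plan that switches at $w$ under $b$ switches at $\psi(w)$ under $b'$. Any such plan is therefore followed by some uninformed type under $b'$. If $w$ is infinite, a sufficiently extreme finite threshold serves. By Lemma A.4, it remains to reproduce each two-signal type.

Let $\alpha$ and $\beta$ be the probabilities of its bad signal given $Y^*=1$ and $Y^*=0$. Then
$$\beta<\alpha,\qquad\beta=e^{-\lambda}\alpha,\qquad1-\alpha=e^{\lambda'}(1-\beta).$$
Its release rates are $\rho_1=\alpha v+(1-\alpha)v'$ and $\rho_0=\beta v+(1-\beta)v'$, which are affine in $(\alpha,\beta)$. Define
$$\tilde\lambda=\psi(z)-\psi(w)\ge\lambda,\qquad\tilde\lambda'=\psi(z)-\psi(w')\le\lambda'.$$
Let $(\tilde\alpha,\tilde\beta)$ describe the unique binary experiment with these log likelihood ratios. With threshold log odds $\psi(z)$ and the same plans $v$ and $v'$, it is a two-signal type under $b'$.

The triangle with vertices $(0,0)$, $(1,1)$ and $(\tilde\alpha,\tilde\beta)$ is defined by the inequalities
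$$\beta\le\alpha,\qquad\beta\ge e^{-\tilde\lambda}\alpha,\qquad1-\alpha\ge e^{\tilde\lambda'}(1-\beta).$$
The original pair $(\alpha,\beta)$ satisfies all three. The vertices $(1,1)$ and $(0,0)$ correspond to the uninformed types that follow $v$ and $v'$. Hence the original release rates are a mixture of those of three simple types under $b'$.

(b) By Lemma A.4, it suffices to prove (6) for simple types. An uninformed type has $J=0$. A two-signal type has $J(x)=(\alpha-\beta)(v'_x-v_x)$. This is nonnegative because $w<w'$, and it equals $\alpha-\beta$ whenever $w<b(x)<w'$.

If $J(x_2)=0$, there is nothing to prove. Otherwise $w\le b(x_2)\le w'$. If $w<b(x_1)$, then $J(x_1)=J(x_2)$. If $w'>b(x_3)$, then $J(x_3)=J(x_2)$. In both cases (6) holds.

In the remaining case, $\lambda-\lambda'=w'-w\le b(x_3)-b(x_1)$. Put $u=\sqrt{\alpha(1-\beta)}$ and $u'=\sqrt{\beta(1-\alpha)}$. Then $u/u'=e^{(\lambda-\lambda')/2}$, and $u+u'\le1$ by the Cauchy–Schwarz inequality. Therefore
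$$\alpha-\beta=(u+u')^2\,\frac{u-u'}{u+u'}\le\tanh\frac{\lambda-\lambda'}4,$$
which gives (6).

(c) If (5) holds, apply (a) with $b'=\ell$.

If (5) fails, choose $\ell_1<\ell_2<\ell_3$ with $2d:=\varphi(\ell_3)-\varphi(\ell_1)>\ell_3-\ell_1$, and take three cells with these log odds. Under $\varphi\circ\ell$, consider the two-signal type with
$$z=\varphi(\ell_1)+d,\qquad\lambda=d,\qquad\lambda'=-d,\qquad v=(1,0,0),\qquad v'=(1,1,0).$$
It has a constant threshold and generates $J=(0,\tanh(d/2),0)$. Since $d/2>(\ell_3-\ell_1)/4$, part (b) shows that $\ell\notin\mathcal H$. □

#### A.3.3 Proof of Proposition 4.2

Let $W=b(x)+\Lambda-\log\frac T{1-T}$. The decision maker releases if $Z>W$ and detains if $Z<W$. By Tonelli's theorem, the integral equals $\mathbb E[e^{-W}\mid X=x,Y^*=1]$. By the definition of the likelihood ratio,
$$\mathbb E[e^{-\Lambda}\mid X,T,Y^*=1]=Q(\Lambda>-\infty\mid X,T,Y^*=0)=1.$$
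The formula follows because $T$ is independent of $(X,Y^*)$. □

### A.4 Section 5: the welfare effects of algorithmic predictions

#### A.4.1 Proof of Theorem 5.1

(a) By (iv), the expected loss of $C^A$ is at most $\mathbb E\,\Psi(\bar\mu(X))$. Inequality (8) uses only (iii) and (iv). Apply it with $\theta=\bar\mu(x')$ and average over any coupling of $X$ and $X'$. The status quo loss is then at least
$$\mathbb E[m(X)]+\mathbb E\,\Psi(\bar\mu(X'))-\mathbb E[\pi(X)\bar\mu(X')].$$
The two terms in $\Psi$ cancel in $G$.

(b) Now $T$ is independent of $(X,Y^*)$, and the loss of $C^A$ equals $\mathbb E\,\Psi(\mu(X))$. The argument for (8) gives
$$\mathbb E[(1-C)T\mid X=x,Y^*=y]\ge\Psi(\theta)-\theta\rho_y(x),\tag{9}$$
and the lower bound follows as in (a).

For attainment, take a countermonotone coupling of $\rho_{Y^*}(X)$ and $\mu(X')$, which achieves the minimum. The points $(\mu(x'),1-\rho_y(x))$ in its support form a chain. Take $F$, $U$ and $T$ from Lemma A.2, with $U$ independent of $(X,Y^*)$, and set $C=1\{U>1-\rho_{Y^*}(X)\}$. This satisfies (iii) and (iv).

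Let $(x,y,x')$ be in the support of the coupling. On the event $\{X=x,Y^*=y\}$, Lemma A.2 gives $(1-C)T+C\mu(x')=\min\{T,\mu(x')\}$. So (9) holds with equality at $\theta=\mu(x')$, and the bound is attained. □
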